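# The largest gain from response-dependent Poisson subsampling in longitudinal quantile regression with Markov residual signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal Poisson subsampling method of Li, Zhang and Yuan for longitudinal quantile regression selects subjects by their covariates. We determine how far its asymptotic mean squared error can be reduced by any estimator and any adaptive Poisson rule that may inspect a subject's responses before keeping or discarding them. The comparison is local minimax in the marginal quantile model. It assumes fixed dimensions, bounded covariates, a smooth common reference error density, and sampling fractions and response-dependent inclusion probabilities that tend to zero. The largest reduction is the product of an explicit design factor and a factor $K$ due to the responses. If the residual signs form a Markov chain with lag-one correlation $\rho\in[0,1)$, then at quantile level $\tau\le 1/2$, and for any number $m\ge2$ of visits,
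$$K=\max\left\{\frac{1-\tau}{\tau},\ \frac{1}{2\tau(1-\tau)(1-\rho)}\right\}.$$
At the median, the supremum of $K$ over all $m$ and all conditionally i.i.d. signs with correlation $\rho\in(0,1)$ is $\max\{1/\rho,\,2/(1-\sqrt\rho)\}$. Both formulas are sharp $L^1$–$L^2$ Khintchine inequalities for dependent variables. A two-step algorithm comes arbitrarily close to the lower bound.

## 1. Introduction

Large longitudinal studies are often analysed through a subsample of their subjects. For quantile regression, Li *et al.* [13] recently derived the A-optimal Poisson probabilities for an inverse probability weighted estimator. Their probabilities are response-free, which is necessary when responses are costly to measure. When the constraint is storage or computing time, however, the responses are already available, and one pass over the data can use them to choose the subjects. It is then natural to ask how much accuracy the response-free method gives up.

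Several ways of improving a subsample estimator are known. For independent observations, Wang and Ma [19] let the probabilities depend on the sign of the residual, which divides the variance by $4\tau(1-\tau)$'s reciprocal. Wang and Kim [18] and Wang *et al.* [20] improved on inverse probability weighting in parametric models. Efficiency bounds that account for the choice of design were obtained by Armstrong [1] for adaptive experiments and by Chiba and Morikawa [2] for non-informative surveys. For binary longitudinal responses, Schildcrout and Heagerty [16] showed that subjects whose responses vary can be especially informative. These studies do not give the largest gain that a given within-subject dependence allows.

We reduce this question to a Khintchine inequality for the residual signs. For independent fair signs, the best $L^1$–$L^2$ constant is due to Szarek [17], with later proofs by Haagerup [6] and Latała and Oleszkiewicz [12]. For independent biased signs, Zhou [21], building on Havrilla and Tkocz [9], obtained the sharp bound when no coefficient dominates. That work also found the sharp constant after integration over the bias, and left the pointwise problem open. For dependent signs, Ivanisvili and Xie [10] treated signs conditioned to sum to zero. Havrilla *et al.* [8] compared even moments of ferromagnetic sums with nonnegative coefficients. Longitudinal quantile regression requires the first moment, coefficients of both signs, bias, an arbitrary shift and serial dependence at the same time.

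This paper makes three contributions.

(i) The exact constant is found for Markov signs with nonnegative correlations, on any tree and at every quantile level (Theorem 4.1). It does not grow with the number of visits.

(ii) At the median, the exact worst-case constant is found for signs that are i.i.d. given a random effect (Theorem 4.2).

(iii) Under conditions (C1)–(C3) below, the constant of the sign law, times a design factor, is shown to be the largest possible improvement on [13] with a correctly specified working correlation. A matching design and algorithm are given (Theorems 2.1, 3.1 and 3.2).

The main novelty lies in (i) and (ii). Part (iii) combines Elfving's duality [4, 15] with the van Trees inequality [5]. As in [1], it uses one least favourable submodel for all designs.

Section 2 defines the procedures and gives the lower bound. Section 3 presents the algorithm and the comparison with [13]. Section 4 evaluates the constant, Section 5 illustrates it, and Section 6 concludes. The proofs follow the references.

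## 2. A lower bound for Poisson subsampling

This section fixes the model and the class of competing procedures, and then bounds their risk from below.

### 2.1. Model and benchmark

Subject $i=1,\dots,n$ has a response vector $Y_i\in\mathbb R^m$ and a non-random covariate matrix $X_i\in\mathbb R^{m\times p}$ with rows $x_{ij}^\top$. Subjects are independent, and the marginal quantile model is
$$P(y_{ij}\le x_{ij}^\top\beta)=\tau\quad\text{for all } i,j. \tag{1}$$
Under the reference law $P_0$, the coefficient is $\beta_0$ and the errors $\varepsilon_i=Y_i-X_i\beta_0$ have a common density $f$ with marginals $f_j$. Let $\mu$ be the law of the sign vector $b=I(\varepsilon\le0)\in\{0,1\}^m$, and put
$$\psi=\tau-b,\qquad V_0=\operatorname E\psi\psi^\top,\qquad \Gamma=\operatorname{diag}\{f_1(0),\dots,f_m(0)\}.$$

Let $r$ be the subsample budget and $\bar\pi_n$ a cap on response-dependent inclusion probabilities. We use the following conditions.

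- **(C1)** The matrices $X_1,X_2,\dots$ lie in a compact set $\mathcal X$. Their empirical distribution converges weakly to a law $Q$ with support $\mathcal X$, and $\int x^\top x\,dQ$ is positive definite.
- **(C2)** The density $f$ is continuously differentiable, with $f(e)+\|\nabla f(e)\|\le C_0(1+\|e\|)^{-m-1}$. The matrices $\Gamma$ and $V_0$ are nonsingular.
- **(C3)** The dimensions $m$ and $p$ are fixed, $r\to\infty$, $\bar\pi_n\to0$ and $r/(n\bar\pi_n)\to0$.

Condition (C1) adds a limiting design to the boundedness assumed in [13]. Condition (C2) covers multivariate normal and $t_3$ errors. It is compatible with any fully supported $\mu$: mix a small multiple of a normal density with smooth bumps inside the orthants. Condition (C3) describes a vanishing sampling fraction.

Take the working correlation matrix of [13] proportional to $V_0$, and define
$$M=\int x^\top\Gamma V_0^{-1}\Gamma x\,dQ,\qquad z(x)=\|M^{-1}x^\top\Gamma V_0^{-1/2}\|_F .$$
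The optimal probabilities in [13, Theorem 3.1] are asymptotically proportional to $z(X_i)$. With them, the asymptotic covariance $V$ in [13, Theorem 2.2] satisfies
$$r\operatorname{tr}(V)\to\mathcal A=\Big(\int z\,dQ\Big)^2 .$$
The number $\mathcal A$ is our benchmark.

### 2.2. Procedures and local minimax risk

A *procedure* visits each subject once and keeps a record. The record contains all covariates, auxiliary random numbers, the past inclusion indicators and the responses of the retained subjects.

From the record, the procedure chooses the next subject $i$ and a function $\pi_i:\mathbb R^m\to[0,1]$, which is either constant or bounded by $\bar\pi_n$. It then draws $\delta_i\sim\text{Bernoulli}\{\pi_i(Y_i)\}$. The responses are retained if $\delta_i=1$ and forgotten otherwise. The estimator $\hat\beta$ is any function of the final record.

The procedure is *response-free* if every $\pi_i$ is constant. The definition allows pilot samples and any number of adaptive stages.

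Let $\mathcal N_r(C)$ be the set of laws $P$ with independent subjects such that:

- model (1) holds with a coefficient $\beta(P)$ satisfying $\|\beta(P)-\beta_0\|\le Cr^{-1/2}$;
- each $Y_i-X_i\beta_0$ has density $f\,(1+r^{-1/2}w_i)$, where $w_i$ is continuously differentiable and $|w_i|+\|\nabla w_i\|\le C$.

The dependence structure is thus a nuisance parameter, and it need not stay Markov or exchangeable in the neighbourhood. We require $\operatorname E_P\sum_i\delta_i\le\{1+o(1)\}r$ uniformly on each $\mathcal N_r(C)$. The risk of a procedure is
$$\mathcal R=\sup_{C>0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal N_r(C)}\operatorname E_P\min\{C,\ r\|\hat\beta-\beta(P)\|^2\}.$$
Write $\mathcal R_{\rm all}$ for its infimum over all procedures, and $\mathcal R_{\rm free}$ for its infimum over response-free procedures.

For $q\in\{1,2\}$ and $A\in\mathbb R^{p\times m}$, let $\ell_q(A)=\min_{c\in\mathbb R^p}(\operatorname E\|A\psi-c\|^q)^{1/q}$. In particular, $\ell_2(A)=\|AV_0^{1/2}\|_F$. Define
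$$B_q=\inf\Big\{\sum_{l=1}^L\ell_q(A_l):\ L\ge1,\ x_l\in\mathcal X,\ \sum_{l=1}^LA_l\Gamma x_l=I_p\Big\}. \tag{2}$$

**Theorem 2.1.** *Under conditions (C1)–(C3), every procedure has $\mathcal R\ge B_1^2$, and every response-free procedure has $\mathcal R\ge B_2^2$.*

## 3. Attaining the bound

This section shows that Theorem 2.1 is sharp and compares it with the benchmark.

### 3.1. A two-step algorithm

Fix $q\in\{1,2\}$, $\gamma\in(0,1/2)$ and distinct points $x_1,\dots,x_L\in\mathcal X$ whose rows span $\mathbb R^p$. Let $B_q'$ be the value of (2) restricted to these points. They can be chosen so that $B_q'$ is arbitrarily close to $B_q$.

By (C1) and (C3), the subjects with $i>\gamma r$ contain disjoint groups $G_1,\dots,G_L$ of a common size $N=o(n)$ such that
$$r/(N\bar\pi_n)\to0,\qquad \max_{i\in G_l}\|X_i-x_l\|\to0 .$$

**Algorithm 1.**

*Step 1: Pilot.* Retain the first $\lfloor\gamma r\rfloor$ subjects. Compute the ordinary quantile regression estimator $\tilde\beta$ and the empirical law $\hat\mu$ of the residual signs. Estimate $\Gamma$ by $\hat\Gamma$, using a Gaussian kernel with bandwidth $r^{-1/5}$. Solve the convex problem
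$$\hat B=\min_{A_l,c_l}\sum_{l}(\operatorname E_{\hat\mu}\|A_l\psi-c_l\|^q)^{1/q}\quad\text{subject to}\quad\sum_lA_l\hat\Gamma x_l=I_p .$$
Denote a solution by $(\hat A_l,\hat c_l)$ and its $l$th summand by $\hat\ell_l$. If $\hat B=0$, return $\tilde\beta$.

*Step 2: Subsampling.* For $i\in G_l$, put $U_i=\hat A_l\{\tau-I(Y_i\le X_i\tilde\beta)\}-\hat c_l$ and
$$\pi_i=\frac{(1-2\gamma)r}{N\hat B}\times\begin{cases}\|U_i\|,&q=1,\\ \hat\ell_l,&q=2.\end{cases}$$
Retain subject $i$ with probability $\pi_i\wedge\bar\pi_n$. Stop if $r$ subjects have been retained in total.

*Output.* With the convention $0/0=0$, return
$$\hat\beta=\tilde\beta+\sum_{l=1}^L\Big(\hat c_l+\frac1N\sum_{i\in G_l}\frac{\delta_i}{\pi_i}U_i\Big).$$

**Theorem 3.1.** *Under conditions (C1)–(C3), Algorithm 1 has $\mathcal R\le (B_q')^2/(1-2\gamma)$. Consequently, $\mathcal R_{\rm all}=B_1^2$ and $\mathcal R_{\rm free}=B_2^2$.*

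### 3.2. The largest improvement

Define the design factor and the response factor by
$$\Delta=\left(\frac{\max_{\mathcal X}z\cdot\int z\,dQ}{\int z^2\,dQ}\right)^2,\qquad K(\mu)=\sup_Z\frac{\operatorname{Var}Z}{(\operatorname E|Z|)^2},$$
where $Z$ ranges over the nonzero affine functions $a_0+\sum_ja_jb_j$. The design factor equals one when the scores $z(X_i)$ are all equal.

**Theorem 3.2.** *Under conditions (C1)–(C3),*
$$\mathcal A\le\Delta\,\mathcal R_{\rm free},\qquad \mathcal R_{\rm free}\le K(\mu)\,\mathcal R_{\rm all}. \tag{3}$$
*Conversely, take any $f$ satisfying (C2), any $p$, and any random variable $\xi\ge0$ with essential supremum $1$. There is a design satisfying (C1) for which $z/\max z$ has the law of $\xi$ and both inequalities in (3) are equalities.*

Thus no procedure reduces the benchmark by more than the factor $\Delta K(\mu)$. This factor is sharp for every admissible error law and every distribution of the normalized scores.

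## 4. Exact values of the response factor

This section evaluates $K(\mu)$ for sign processes with AR(1) and exchangeable correlation.

### 4.1. Markov signs

A stationary two-state Markov chain with lag-one correlation $\rho$ has correlations $\rho^{|j-k|}$, so an AR(1) working correlation is exactly right for it. We also allow unequal correlations, as arise from unequally spaced visits, and a general tree in place of the time line.

**Theorem 4.1.** *Let $m\ge2$, and let $b$ be a Markov chain indexed by a tree on $\{1,\dots,m\}$ with $P(b_j=1)=\tau$ for all $j$. Suppose that the correlation $\rho_e$ across each edge $e$ lies in $[0,1)$. With $\rho=\max_e\rho_e$ and $\tau_*=\min(\tau,1-\tau)$,*
$$K(\mu)=\max\left\{\frac{1-\tau_*}{\tau_*},\ \frac1{2\tau(1-\tau)(1-\rho)}\right\}. \tag{4}$$

Each term corresponds to a simple sampling rule. The first keeps only subjects whose residual at one visit has the rarer sign. The second keeps only subjects whose residuals change sign across the most correlated edge. No rule that uses more visits achieves a larger factor.

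For $\tau=1/2$ and $\rho=0$, formula (4) gives Szarek's constant $2$. For $\rho=0$ and general $\tau$, it gives the sharp pointwise counterpart, with an arbitrary shift, of the integrated inequality in [21].

### 4.2. Signs with a random effect

If the errors consist of a random intercept plus i.i.d. noise, the signs are conditionally i.i.d. The correlation no longer determines their law, so we maximize over all such laws.

**Theorem 4.2.** *Let $\tau=1/2$ and $\rho\in(0,1)$. Let $\mathcal E_\rho$ be the set of laws, over all $m\ge2$, under which $b_1,\dots,b_m$ are i.i.d. given a latent variable, have mean $1/2$ and have pairwise correlation $\rho$. Then*
$$\sup_{\mu\in\mathcal E_\rho}K(\mu)=\max\left\{\frac1\rho,\ \frac2{1-\sqrt\rho}\right\}.$$

The supremum is smallest at $\rho=1/4$, where it equals $4$, and it diverges as $\rho\to0$. With many visits, a weak exchangeable correlation can therefore conceal a large gain. A weak Markov correlation keeps the gain at the median near $2$.

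## 5. Numerical illustration

Table 1 evaluates the two formulas. No simulation is involved.

**Table 1.** The largest factor by which the use of responses reduces the minimax risk.

| Signs | $\tau$ | $\rho=0.1$ | $\rho=0.25$ | $\rho=0.5$ | $\rho=0.9$ |
|---|---|---|---|---|---|
| Markov | 0.5 | 2.22 | 2.67 | 4.00 | 20.00 |
| Markov | 0.25 or 0.75 | 3.00 | 3.56 | 5.33 | 26.67 |
| Markov | 0.1 or 0.9 | 9.00 | 9.00 | 11.11 | 55.56 |
| Random effect (supremum) | 0.5 | 10.00 | 4.00 | 6.83 | 38.97 |

For a concrete case, take $m=2$, $p=1$, $X_i=(1,-1)^\top$, $\Gamma=I_2$ and $\tau=1/2$, with sign correlation $\rho\in[0,1)$. The two signs disagree with probability $d=(1-\rho)/2$. The method of [13] samples uniformly and has $\mathcal A=d/4$. Keeping only the discordant subjects gives $d^2/4$, which is optimal by (3) and (4).

The equicorrelated normal and $t_3$ errors in Scenarios III and IV of [13] are conditionally i.i.d., with sign correlation $1/3$ at the median. Theorem 4.2 and the choice $Z=b_1-b_2$ give $3\le K(\mu)\le3+\sqrt3$ for these error laws.

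## 6. Conclusion

Under (C1)–(C3), optimal response-free Poisson subsampling can be improved by the factor $\Delta K(\mu)$ on suitable designs, and never by more within the class of Section 2.2. The factor $K(\mu)$ has been determined for nonnegatively correlated Markov signs at all quantile levels. Its worst case under a random effect has been determined at the median.

Two cases are not evaluated here: random effects away from the median, and Gaussian AR(1) errors, whose signs are in general not Markov. Theorem 3.2 applies to both, but a closed form for their constant remains open.

## Auxiliary lemmas and proofs of the theorems

In Lemmas 1 and 2, the variables $b_1,\dots,b_m$ are independent Bernoulli$(\tau)$ with $0<\tau\le1/2$. We write
$$Z=a_0+\sum_ja_jb_j,\qquad \|a\|^2=\sum_{j\ge1}a_j^2,\qquad y=\operatorname E|Z|,\qquad t=\operatorname EZ,\qquad \tau_0=1-1/\sqrt2 .$$
We use one known inequality, proved by Haagerup's Fourier method in [21, Corollary 7]:
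$$\max_{j\ge1}a_j^2\le\|a\|^2/2\quad\Longrightarrow\quad y\ge\sqrt2\,\tau(1-\tau)\|a\|. \tag{5}$$

**Lemma 1.**

*(a) For every $\lambda\in[1/3,1]$, $y\ge(1-\lambda)\tau\|a\|+\lambda|t|$.*

*(b) If $\tau\ge\tau_0$, then $y\ge\sqrt2\,\tau(1-\tau)\|a\|$.*

*(c) If $\tau\le\tau_0$, then $y^2-t^2\ge2(1-\tau)^2(\tau^2\|a\|^2-t^2)$.*

*(d) In all cases, $y\ge\min\{\tau,\sqrt2\,\tau(1-\tau)\}\|a\|$.*

*Proof.* (a) We adapt the spectral argument of [12]. Let $s_j$ be independent fair signs, let $S=\sum_ja_js_j$ with $\|a\|=1$, and let $u\ge0$. Put $g=(|S|-u)_+$ and $G=\operatorname Eg$.

Let $\mathcal Lg(s)=\frac12\sum_j\{g(s)-g(s^{(j)})\}$, where $s^{(j)}$ has its $j$th sign reversed. The operator $\mathcal L$ multiplies Walsh functions of degree $d$ by $d$. Since $g$ is even, $2\operatorname{Var}g\le\operatorname E[g\mathcal Lg]$.

Where $g(s)>0$, we have $g(s^{(j)})\ge g(s)-2a_js_j\operatorname{sgn}S$, and hence $\mathcal Lg\le|S|=g+u$. Therefore $\operatorname Eg^2\le2G^2+uG$, and
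$$1=\operatorname ES^2\le\operatorname E(g+u)^2\le(2G+u)(G+u)\le\tfrac14(3G+2u)^2 .$$
By symmetry of $S$, it follows that $\operatorname E|S\pm u|=u+G\ge(2+u)/3$.

Now realize $b_j=\xi_j(1+s_j)/2$ with independent $\xi_j\sim\text{Bernoulli}(2\tau)$. Then $\operatorname E[Z\mid s]=t+\tau\sum_ja_js_j$. Jensen's inequality and scaling give $y\ge\frac23\tau\|a\|+\frac13|t|$. A convex combination with $y\ge|t|$ proves (a).

For (b) and (c), note that the conclusion of (5) implies (c) when $2(1-\tau)^2\ge1$, that is, when $\tau\le\tau_0$. We may therefore assume that one coefficient dominates. After relabelling and multiplying $Z$ by a constant, $Z=b_1+T$, where $T$ is affine in $b_2,\dots,b_m$ with coefficient norm $\alpha<1$. Then
$$y=(1-\tau)\operatorname E|T|+\tau\operatorname E|1+T|\ge\tau+(1-\tau)\operatorname E|T|+\tau\operatorname ET. \tag{6}$$

(b) Apply (a) to $T$ with $\lambda=\tau/(1-\tau)\in[1/3,1]$. By (6), $y\ge\tau+\tau(1-2\tau)\alpha$. The function
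$$\alpha\mapsto\tau+\tau(1-2\tau)\alpha-\sqrt2\,\tau(1-\tau)\sqrt{1+\alpha^2}$$
is concave and vanishes at $\alpha=1$. It is nonnegative at $\alpha=0$ because $\tau\ge\tau_0$. Hence it is nonnegative on $[0,1]$.

(c) We use induction on $m$, the case $m=0$ being trivial. Since $\|a\|\le\sqrt2$, the conclusion of (5) holds unless $y<2\tau(1-\tau)$, which we now assume. Put $u=\operatorname ET_+$ and $v=\operatorname ET_-$. By (6), $y\ge\tau+u+(1-2\tau)v$, so $v<\tau$.

We have $t=\tau+u-v$ and $\operatorname EZ_-\ge(1-\tau)v$. Thus $\operatorname EZ_+=t+\operatorname EZ_-\ge\tau+u-\tau v\ge0$, and
$$\tfrac14(y^2-t^2)=\operatorname EZ_+\operatorname EZ_-\ge(1-\tau)v(\tau+u-\tau v). \tag{7}$$
The induction hypothesis for $T$ reads $4uv\ge2(1-\tau)^2\{\tau^2\alpha^2-(u-v)^2\}$. It gives
$$\tfrac12(1-\tau)^2\{\tau^2(1+\alpha^2)-t^2\}\le uv+\tau(1-\tau)^2(v-u). \tag{8}$$
The right side of (7) minus the right side of (8) equals
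$$\tau\big[(1-\tau)v(\tau-v)+u\{(1-\tau)^2-v\}\big].$$
This is nonnegative, because $v<\tau<1/2\le(1-\tau)^2$.

(d) For $\tau\ge\tau_0$ this is (b). For $\tau\le\tau_0$, part (c) and $y\ge|t|$ give $y^2\ge t^2+(\tau^2\|a\|^2-t^2)_+\ge\tau^2\|a\|^2$. ∎

**Lemma 2.** *With $\chi_j=(b_j-\tau)/\sqrt{\tau(1-\tau)}$,*
$$\sum_{j<k}\big(\operatorname E[|Z|\chi_j\chi_k]\big)^2\le y^2-t^2 .$$

*Proof.* Expand $|Z|$ in the orthonormal basis of products of the $\chi_j$, and let $W_d$ be the sum of the squared coefficients of degree $d$. Then $W_0=y^2$ and $\sum_dW_d=\operatorname EZ^2$.

Let $D_j$ take the difference between the values at $b_j=1$ and $b_j=0$. Since $\big|D_j|Z|\big|\le|a_j|$,
$$\sum_ddW_d=\tau(1-\tau)\sum_j\operatorname E(D_j|Z|)^2\le\operatorname{Var}Z=\sum_dW_d-t^2 .$$
Hence $W_2\le\sum_{d\ge2}(d-1)W_d\le y^2-t^2$. ∎

**Lemma 3.** *Let $D(x)=\{1-x-(1-x^2)/\sqrt2\}_+$. If $1/2\le w<1$, $(1-w)/(4w)\le k\le1$ and $0\le x\le1$, then*
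$$(1-3kx)_+D(x)\le\frac{(1+k)(w-x)^2}{2w}.$$

*Proof.* The left side vanishes for $x\ge\sqrt2-1$. Otherwise $x<w$ and $D(x)\le0.293-x+0.708x^2$.

If $w\ge3/5$, the right side is at least $\frac w2(1-x/w)^2\ge0.3-x+\frac56x^2\ge D(x)$.

If $w\le3/5$, then $k\ge1/6$, and the right side is at least $\frac{1+3w}8(1-x/w)^2\ge\frac5{16}(1-2x)^2$. Moreover,
$$\tfrac5{16}(1-2x)^2-(1-\tfrac x2)(0.293-x+0.708x^2)=0.0195-0.1035x+0.042x^2+0.354x^3 .$$
This cubic is convex on $[0,\infty)$. Its tangent at $x=0.28$ has intercept above $0.0006$ and slope above $0.003$, so the cubic is positive there. ∎

**Lemma 4.** *Assume (C1) and (C2), and fix $q\in\{1,2\}$ and $\gamma>0$. There are a matrix $\Lambda$ with $\operatorname{tr}\Lambda=B_q$, a neighbourhood $\Theta$ of $0\in\mathbb R^p$, and densities $f_{x,\theta}=f\,(1+v_{x,\theta})$ for $x\in\mathcal X$ and $\theta\in\Theta$, with the following properties.*

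*(a) The vector of marginal $\tau$-quantiles of $f_{x,\theta}$ is $x\Lambda\theta$.*

*(b) For a constant $C_1$, $|v_{x,\theta}|+\|\nabla_ev_{x,\theta}\|\le C_1\|\theta\|$.*

*(c) The score $S=\nabla_\theta\log(1+v_{x,\theta})$ is bounded and continuous in $\theta$. If $q=1$, then $\|S\|^2\le1+\gamma$ everywhere. If $q=2$, then $\operatorname E_\theta\|S\|^2\le1+\gamma$.*

*Proof.* Replace $I_p$ in (2) by a general $p\times p$ matrix. The infimum is finite by (C1), and it defines a seminorm. The Hahn–Banach theorem gives $\Lambda$ with $\operatorname{tr}\Lambda=B_q$ and $\operatorname{tr}(A\Gamma x\Lambda)\le\ell_q(A)$ for all $A$ and $x\in\mathcal X$.

For fixed $x$, the map $A\psi-c\mapsto\operatorname{tr}(A\Gamma x\Lambda)$ is thus a functional of norm at most one on a subspace of $L^q(\mu;\mathbb R^p)$. Extending it gives $g_x:\{0,1\}^m\to\mathbb R^p$, taken to be zero off the support of $\mu$, with
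$$\operatorname Eg_x=0,\qquad\operatorname E[\psi g_x^\top]=\Gamma x\Lambda. \tag{9}$$
Here $\|g_x\|\le1$ if $q=1$, and $\operatorname E\|g_x\|^2\le1$ if $q=2$. In both cases the $g_x$ form a bounded subset of a finite-dimensional space.

For a centred function $g$ of the signs, let $g^h(e)$ be $\operatorname Eg\{I(e+hW\le0)\}$ minus its mean under $f$, where $W\sim N(0,I_m)$. This function is smooth with bounded gradient. As $h\to0$, we have $g^h(\varepsilon)\to g(b)$ in $L^2$ and $\sup\|g^h\|\le\max\|g\|+o(1)$, uniformly over bounded sets of $g$.

Write $\psi_d=\tau-I(\varepsilon\le d)$ with $d=x\Lambda\theta$, and define
$$v_{x,\theta}=\theta^\top g_x^h+\zeta_x(\theta)^\top\psi^h,\qquad \zeta_x(\theta)=-\{\operatorname E[\psi_d\psi^{h\top}]\}^{-1}\{\operatorname E\psi_d+\operatorname E[\psi_dg_x^{h\top}]\theta\}.$$
The inverted matrix is close to $V_0$ for small $h$ and $\theta$. By construction, $\operatorname Ev_{x,\theta}=0$ and $\operatorname E[\psi_d(1+v_{x,\theta})]=0$, which gives (a).

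For fixed $h$, condition (C2) makes the three expectations continuously differentiable in $d$, uniformly in $x$. Also $\zeta_x(0)=0$, and the Jacobian of $\zeta_x$ at zero is
$$-\{\operatorname E[\psi\psi^{h\top}]\}^{-1}\{\operatorname E[\psi g_x^{h\top}]-\Gamma x\Lambda\}.$$
By (9), this tends to zero as $h\to0$, uniformly in $x$. Finally,
$$S=\{g_x^h+(\partial\zeta_x/\partial\theta)^\top\psi^h\}/(1+v_{x,\theta}).$$
Choosing first $h$ and then $\Theta$ small enough gives $|v_{x,\theta}|\le1/2$, (b) and (c). ∎

***Proof of Theorem 2.1.*** Apply Lemma 4, with $q=1$ for a general procedure and $q=2$ for a response-free one. Under $P_\theta$, let $Y_i-X_i\beta_0$ have density $f_{X_i,\theta}$. Restrict $\theta$ to the cube $\Theta_r=\kappa r^{-1/2}[-1,1]^p$, with $\kappa$ fixed. For large $C$ and $n$, we have $P_\theta\in\mathcal N_r(C)$ and $\beta(P_\theta)=\beta_0+\Lambda\theta$.

Given the record, the visit to subject $i$ contributes the score $S$ if $\delta_i=1$, and $-\operatorname E_\theta[\pi_iS]/(1-\operatorname E_\theta\pi_i)$ if $\delta_i=0$. Its conditional mean is zero, and its conditional mean square is
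$$\operatorname E_\theta[\pi_i\|S\|^2]+\frac{\|\operatorname E_\theta[\pi_iS]\|^2}{1-\operatorname E_\theta\pi_i}.$$
If $\pi_i$ is constant, the second term is absent, and the first is at most $(1+\gamma)\pi_i$. Otherwise $q=1$ and $\pi_i\le\bar\pi_n$, so the sum is at most $(1+\gamma)\operatorname E_\theta\pi_i/(1-\bar\pi_n)$.

These contributions are martingale differences. By the budget constraint, the likelihood $L_\theta$ of the final record therefore satisfies
$$\operatorname E_\theta\|\nabla\log L_\theta\|^2\le\{1+\gamma+o(1)\}r\quad\text{uniformly on }\Theta_r .$$

Take a smooth density on $[-1,1]^p$ that vanishes on the boundary and whose Fisher information has finite trace $J$. Rescale it to a prior $\nu$ on $\Theta_r$. Let $\bar\beta$ be the projection of $\hat\beta$ onto the convex set $\beta_0+\Lambda\Theta_r$. Integration by parts in $\theta$ gives
$$\operatorname E\big[(\bar\beta-\beta_0-\Lambda\theta)^\top\nabla\log(\nu L_\theta)\big]=\operatorname{tr}\Lambda=B_q .$$
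The scores of $\nu$ and $L_\theta$ are orthogonal, so the Cauchy–Schwarz inequality yields
$$r\operatorname E\|\bar\beta-\beta(P_\theta)\|^2\ge\frac{B_q^2}{1+\gamma+J/\kappa^2+o(1)} .$$
For large $C$, we have $r\|\bar\beta-\beta(P_\theta)\|^2\le\min\{C,r\|\hat\beta-\beta(P_\theta)\|^2\}$. Letting $n\to\infty$, then $\kappa\to\infty$ and $\gamma\to0$, completes the proof. ∎

***Proof of Theorem 3.1.*** Fix $C$ and any sequence $P_n\in\mathcal N_r(C)$, and write $\beta=\beta(P_n)$.

Consider the pilot under $P_0$ first. By Knight's identity [11], its check loss at $\beta_0+u/\sqrt{\gamma r}$, minus the loss at $\beta_0$, equals
$$-u^\top W_n+\tfrac12u^\top\Big(\int x^\top\Gamma x\,dQ\Big)u+o_p(1),\qquad W_n=O_p(1).$$
The convexity argument of [14] gives $\tilde\beta-\beta_0=O_p(r^{-1/2})$. A residual sign differs from the true sign only if $|\varepsilon_{ij}|\le\|x_{ij}\|\,\|\tilde\beta-\beta_0\|$, so $\hat\mu\to\mu$ in probability. Replacing errors by residuals changes the kernel estimate by $O_p(r^{-1/2}r^{2/5})$, so $\hat\Gamma\to\Gamma$ in probability.

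The pilot likelihood ratio of $P_n$ to $P_0$ has second moment at most $(1+C^2/r)^r\le e^{C^2}$. These statements therefore also hold under $P_n$.

Since $V_0$ is nonsingular, $(\operatorname E_\mu\|A\psi-c\|^q)^{1/q}$ is a norm in $(A,c)$. Replacing $\mu$ by a law tending to $\mu$ changes this norm by a uniform factor $1+o(1)$. It follows that $(\hat A_l,\hat c_l)=O_p(1)$. A bounded solution of the constraint with one of $\Gamma$ and $\hat\Gamma$ becomes a solution for the other after left multiplication by a matrix $I_p+o_p(1)$. Hence $\hat B\to B_q'>0$ in probability.

Condition on the pilot, and for now ignore the cap and the stopping rule. Uniformly in $i\in G_l$, the law of the residual signs tends to $\mu$. Therefore
$$\operatorname E\|U_i\|^q=\hat\ell_l^{\,q}\{1+o_p(1)\}. \tag{10}$$
The marginal densities under $P_n$ converge uniformly to the $f_j$. Thus, with the same uniformity,
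$$\operatorname E\{\tau-I(Y_i\le X_i\tilde\beta)\}=-\Gamma x_l(\tilde\beta-\beta)+o_p(r^{-1/2}).$$
The constraint in Step 1 now shows that the conditional mean of $\hat\beta$ is $\beta+o_p(r^{-1/2})$. By (10), the trace of its conditional covariance is at most
$$\frac1{N^2}\sum_l\sum_{i\in G_l}\operatorname E\frac{\|U_i\|^2}{\pi_i}=\frac{\hat B^2\{1+o_p(1)\}}{(1-2\gamma)r}.$$

Finally, $\max_i\pi_i=O_p(r/N)=o_p(\bar\pi_n)$. By (10) and Chebyshev's inequality, the total number retained is $(1-\gamma)r+o_p(r)$. The cap and the stopping rule are thus inactive with probability tending to one. Since the loss is bounded by $C$, the risk bound follows.

The algorithm is response-free when $q=2$. Letting $\gamma\to0$ and $B_q'\to B_q$, and using Theorem 2.1, gives the two equalities. ∎

***Proof of Theorem 3.2.*** If $\sum_lA_l\Gamma x_l=I_p$, then
$$\int z^2dQ=\operatorname{tr}M^{-1}=\sum_l\operatorname{tr}\{(A_lV_0^{1/2})(V_0^{-1/2}\Gamma x_lM^{-1})\}\le\max_{\mathcal X}z\sum_l\ell_2(A_l).$$
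Hence $B_2^2\ge\mathcal A/\Delta$.

Next, let $Z_1,\dots,Z_p$ be the coordinates of $A\psi-c$. By Jensen's inequality,
$$(\operatorname E\|A\psi-c\|)^2\ge\sum_k(\operatorname E|Z_k|)^2\ge\frac{\sum_k\operatorname{Var}Z_k}{K(\mu)}=\frac{\ell_2(A)^2}{K(\mu)}.$$
Thus $B_2^2\le K(\mu)B_1^2$, and Theorem 3.1 gives (3).

For sharpness, compactness provides $a\in\mathbb R^m$ with $a^\top V_0a=1$ and $\min_c\operatorname E|a^\top\psi-c|=K(\mu)^{-1/2}$. Let $e_1,\dots,e_p$ be the standard basis, and put $x_l=\Gamma^{-1}V_0a\,e_l^\top$. Let $Q$ be the law of $\xi x_l$, where $l$ is uniform on $\{1,\dots,p\}$ and independent of $\xi$. Almost every i.i.d. sequence from $Q$ satisfies (C1).

For this design, $M=(\operatorname E\xi^2/p)I_p$ and $z=p\xi/\operatorname E\xi^2$, so $\mathcal A=p^2\Delta$. The matrices $A_l=e_la^\top$ are feasible in (2) and give $B_1^2\le p^2/K(\mu)$. Hence $\mathcal A\ge\Delta K(\mu)\mathcal R_{\rm all}$, which forces equality in both parts of (3). ∎

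***Proof of Theorem 4.1.*** Replacing $b$ by $1-b$ if necessary, assume $\tau\le1/2$. The choice $Z=b_1$ gives the first term in (4). For an edge $\{j,k\}$ with correlation $\rho$, the choice $Z=b_j-b_k$ has $\operatorname{Var}Z=\operatorname E|Z|=2\tau(1-\tau)(1-\rho)$ and gives the second term. It remains to prove the upper bound.

We use the standard cluster representation of the chain [7]. Open each edge $e$ independently with probability $\rho_e$, and give each open cluster an independent Bernoulli$(\tau)$ value. Each vertex then copies its parent with probability $\rho_e$ and is otherwise redrawn, so the resulting law is $\mu$.

Given the edge configuration $\omega$, the variable $Z$ is affine in the independent cluster values. Denote its coefficient vector by $a(\omega)$. The conditional mean $t=\operatorname EZ$ does not depend on $\omega$, so
$$\operatorname{Var}Z=\tau(1-\tau)\operatorname E\|a(\omega)\|^2. \tag{11}$$

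Let $F(\omega)=\operatorname E[|Z|\mid\omega]$, and let $D_eF$ be its value with $e$ open minus its value with $e$ closed. Suppose that $e$ is closed in $\omega$ and joins clusters $j$ and $k$. Opening it replaces two independent values by one common value. With $\chi_j$ the standardized cluster values, the new law has density $1+\chi_j\chi_k$ relative to the old one. Indeed, this expression equals $1/\tau$ at $(1,1)$, equals $1/(1-\tau)$ at $(0,0)$, and vanishes otherwise. Consequently,
$$D_eF=\operatorname E[|Z|\chi_j\chi_k\mid\omega].$$

In a tree, distinct closed edges join distinct pairs of clusters. Lemma 2 therefore gives
$$\sum_{e\text{ closed}}(D_eF)^2\le F^2-t^2\quad\text{for every }\omega .$$
Since $D_eF$ does not depend on the state of $e$, the Efron–Stein inequality [3] yields
$$\operatorname{Var}F\le\sum_e\rho_e(1-\rho_e)\operatorname E(D_eF)^2=\sum_e\rho_e\operatorname E[I(e\text{ closed})(D_eF)^2]\le\rho\operatorname E(F^2-t^2).$$
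As $\operatorname EF=\operatorname E|Z|$, this can be rewritten as
$$(\operatorname E|Z|)^2\ge t^2+(1-\rho)\operatorname E(F^2-t^2). \tag{12}$$

If $\tau\ge\tau_0$, then (11), (12) and Lemma 1(b) give
$$(\operatorname E|Z|)^2\ge(1-\rho)\operatorname EF^2\ge2\tau(1-\tau)(1-\rho)\operatorname{Var}Z .$$

If $\tau\le\tau_0$, put $H=\tau\operatorname{Var}Z/(1-\tau)$ and $\lambda=2(1-\tau)^2(1-\rho)$. Then (11), (12), Lemma 1(c) and $F\ge|t|$ give
$$(\operatorname E|Z|)^2\ge t^2+\lambda(H-t^2)_+\ge\min(1,\lambda)H=\min\Big\{\frac\tau{1-\tau},\ 2\tau(1-\tau)(1-\rho)\Big\}\operatorname{Var}Z .$$
In both cases (4) follows. ∎

***Proof of Theorem 4.2.*** Let $s_j=2b_j-1$, and let $\eta$ be their common conditional mean. Then $\operatorname E\eta=0$ and $\operatorname E\eta^2=\rho$. Put $\sigma=\sqrt\rho$.

*Lower bound.* As $m\to\infty$, the average $\bar s$ converges to $\eta$ in $L^2$.

First let $\eta$ be symmetric on $\{-1,0,1\}$ with $P(\eta\ne0)=\rho$, and take $Z=\bar s$. Then $\operatorname{Var}Z/(\operatorname E|Z|)^2\to1/\rho$.

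Next let $\eta=\pm\sigma$ with equal probabilities, and take $Z=s_1-\bar s/\sigma$. The limit $s_1-\operatorname{sgn}\eta$ has mean absolute value $1-\sigma$ and variance $2(1-\sigma)$. The ratio therefore tends to $2/(1-\sigma)$.

*Upper bound.* Write $Z=a_0+\sum_ja_js_j$, $u=\|a\|$ and $v=\sum_{j\ge1}a_j$. We may assume $v\ge0$ and $\operatorname E|Z|=1$. Then
$$\operatorname{Var}Z=\Psi(u,v):=(1-\rho)u^2+\rho v^2 .$$

Let $x=|\eta|$, $t=a_0+v\eta$ and $F=\operatorname E[|Z|\mid\eta]$. Given $\eta$, the variable $Z$ is affine in independent Bernoulli$\{(1-x)/2\}$ variables, with coefficient norm $2u$. Lemma 1(a) and (d), whose conclusions are trivial at $x=1$, give
$$F\ge(1-\lambda)(1-x)u+\lambda|t|\quad(1/3\le\lambda\le1),\qquad F\ge\{1-x-D(x)\}u .$$
For $\lambda<1/3$, combine the first bound at $1/3$ and the second bound with weights $3\lambda$ and $1-3\lambda$. For every $\lambda\in[0,1]$ we thus have
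$$F\ge\lambda|t|+\{(1-\lambda)(1-x)-(1-3\lambda)_+D(x)\}u .$$

Take $\lambda=kx$, with $(w,k)$ as in Lemma 3. That lemma gives
$$F\ge k\eta t+\Big\{1+kx^2-\frac{1+k}2\Big(w+\frac{x^2}w\Big)\Big\}u .$$
Since $\operatorname E[\eta t]=\rho v$, taking expectations yields
$$k\rho v+\Big\{1+k\rho-\frac{1+k}2\Big(w+\frac\rho w\Big)\Big\}u\le1. \tag{13}$$

We use (13) with $k=1$ and with $k=(1-w)/(4w)$. For the values of $w$ chosen below, these two constraints and $u,v\ge0$ define a bounded polygon. The convex function $\Psi$ is largest at one of its vertices. On the axis $u=0$, we have $v\le1/\rho$ and $\Psi\le1/\rho$. It remains to check the intersection of the two constraint lines and the axis $v=0$.

*Case $\rho\ge1/4$.* Take $w=\sigma$. Then (13) reads $k\rho v+(1-\sigma)(1-k\sigma)u\le1$. The two lines meet at $u=1/(1-\sigma)$ and $v=1/\sigma$, where $\Psi=2/(1-\sigma)$. On the axis $v=0$, the second constraint gives
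$$\Psi\le\frac{16(1+\sigma)}{(1-\sigma)(3+\sigma)^2}\le\frac2{1-\sigma}.$$

*Case $\rho\le1/4$.* Take $w=1/2$. The constraints are
$$\rho v+(\tfrac12-\rho)u\le1,\qquad \tfrac14\rho v+(\tfrac{11}{16}-\rho)u\le1 .$$
The two lines meet at $u=1/(\frac34-\rho)\le2$ and $\rho v=u/4$, where $\rho\Psi=u^2\{\rho(1-\rho)+\frac1{16}\}\le1$. On the axis $v=0$,
$$\rho\Psi\le\frac{\rho(1-\rho)}{(\frac{11}{16}-\rho)^2}\le\frac{48}{49}.$$

In both cases $\operatorname{Var}Z\le\max\{1/\rho,\ 2/(1-\sqrt\rho)\}$. ∎
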